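# The Price of a Missing Petal: Capacity Lower Bounds for Flower-Petals Networks with Identifiers and Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplicial graph neural networks are usually justified through the Weisfeiler–Lehman (WL) test. This argument says nothing once nodes carry distinct features, so it leaves open whether a higher-order layer can be traded for depth, width or a positional encoding. We study this question for flower networks, which keep finite-precision states on nodes and aggregate over cliques of at most $P+1$ nodes by any commutative and associative operation. Fix $P$, and let the capacity $C$ be the number of bits a node aggregates over all layers. We allow identifiers, randomness, global communication, and $s$ bits per node of arbitrary precomputed information about the graph. If $(s+1)C=o(n)$, then on an explicit distribution of $n$-node inputs no such network predicts the labels of a one-channel HiGCN with $P+1$ petals with accuracy above $1/2+o(1)$. For $s=0$ the linear threshold is optimal. We also classify the counting tasks that the flower model supports. Without an encoding, computing a fixed linear combination of homomorphism counts exactly takes capacity either $O(\log n)$ or $\Theta(n)$, and the first case occurs precisely when the combination is invariant under the higher-order WL test. For typed motif convolutions, we determine when an encoding of logarithmic length helps. The main tool is a linear randomized lower bound for multiparty set disjointness under additive protocols.

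## 1 Introduction

Higher-order graph learning rests on the premise that group interactions cannot be reduced to smaller ones. Huang, Zeng, Wu and Lü (2024) turned this premise into an economical architecture. Their flower-petals (FP) model places the nodes in a core and the $p$-simplices in the $p$-th petal, and messages travel only between the core and a petal. The resulting network, HiGCN, stores node representations only. They support it with a higher-order WL test (HWL) that is stronger than the WL test, and they ask whether other simplifications would serve particular tasks better.

A separation by WL tests concerns nodes that look alike. In practice, nodes have rich features, and positional encodings can be added. Once nodes are distinguishable, a sufficiently large pairwise network computes any function of a connected graph (Loukas 2020a). Hence such a separation does not show that a petal is needed. A deeper or wider network with fewer petals might do as well, especially if clique counts and FP eigenvectors are supplied as node features.

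The question is therefore quantitative: what does it cost to do without a petal? For pairwise networks, two-party communication complexity gives lower bounds of this kind. It does not extend to higher orders in the same way, because a tetrahedron can see any two edges of a larger clique. The natural substitute is number-on-forehead communication. For randomized set disjointness, the bound available in that model is the square root of the input length. On graphs with $n^2$ edges and $n$ node states, this gives nothing.

We avoid this obstacle by using the fact that a node receives only an aggregate of its messages.

**Main contributions.** All results concern networks with finite-precision states on nodes and commutative, associative aggregation (Definition 4.1), with $P$ fixed unless stated otherwise.

1. *Every petal is irreplaceable at small capacity* (Theorem 5.1). If $(s+1)C=o(d)$, there is a distribution of graphs of degree $O(d)$ on which $P$ petals predict the output sign of one linear $(P+1)$-petal layer no better than chance, asymptotically. The encoding may be any function of the graph, but may not depend on the input signal.
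2. *Encodings help only with pendant structure* (Theorem 5.2). For typed motif convolutions, we determine which need no encoding, which are made cheap by a short one, and which remain expensive.
3. *The limits of HWL persist with identifiers* (Theorem 5.3). For exact motif counting without encodings, identifiers, randomness and sublinear capacity add nothing to what HWL determines. This identifies the counting tasks for which the FP simplification is adequate.

## 2 Related Work

**Higher-order GNNs.** Message passing was related to the WL test by Xu et al. (2019) and Morris et al. (2019), and to its simplicial versions by Bodnar et al. (2021) and Huang et al. (2024). Homomorphism counts describe these tests on graphs (Dvořák 2010; Dell, Grohe and Rattan 2018; Neuen 2024) and on hypergraphs (Böker 2019). Jiang et al. (2026) prove a strict hierarchy for hypergraph networks, under assumptions that exclude identifiers and positional encodings. Stam, Hoysal and Krishnagopal (2026) propose supplying higher-order structure through encodings. Soeteman et al. (2026) study the logical expressiveness of GNNs with identifiers.

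**Capacity lower bounds.** Loukas (2020a) introduced depth-times-width bounds for pairwise networks with identifiers, and later obtained average-case bounds for distinguishing graphs (Loukas 2020b). Sanford, Hsu and Telgarsky (2023) proved cycle-detection bounds for graph transformers. These results concern pairwise interactions and do not allow arbitrary graph-dependent encodings. Our trade-off between $s$ and $C$ has the same shape as the cell-probe trade-off of Chakraborty, Kamma and Larsen (2018) for matrix–vector multiplication. We borrow their idea of running many queries against one preprocessed input.

**Communication complexity.** Drucker, Kuhn and Oshman (2014) connected triangle detection to number-on-forehead disjointness. For $k$ players and $N$ coordinates, the best general randomized bound known to us is $\Omega(\sqrt N/(2^kk))$ (Sherstov 2014). We obtain $\Omega(N/64^k)$ for the additive protocols that flower networks generate. Our lemma is a corruption bound in the sense of Razborov (1992), and its first step is the standard information argument (Bar-Yossef et al. 2004). Approximate invariance of sums under shifts also appears in work on linear sketches (Hosseini, Lovett and Yaroslavtsev 2019). The new step is a coupling that replaces the rectangle property.

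## 3 Preliminaries

Graphs are finite and simple, and $P\ge1$. The $p$-petal $\mathcal K_p$ of a graph $G$ is its set of cliques with $p+1$ nodes. Let $\mathcal H_p$ be the node–clique incidence matrix and $D_p$ the diagonal matrix of its row sums. The FP adjacency matrix is

$$\tilde{\mathcal A}_p=\frac1{p+1}D_p^{-1/2}\mathcal H_p\mathcal H_p^\top D_p^{-1/2},$$

with $0^{-1/2}=0$. A $P$-HiGCN applies a polynomial in each of $\tilde{\mathcal A}_1,\dots,\tilde{\mathcal A}_P$ to a signal $X$ and combines the results linearly.

The test **HWL$_P$** initially colors each simplex of dimension at most $P$ by its dimension. In each round, a node records the multiset of colors of the simplices containing it, and a simplex records the multiset of colors of its nodes. Two graphs are equivalent if their color histograms agree in every round.

A **block** is a maximal 2-connected subgraph, a bridge, or an isolated node. It is **small** if it is a clique with at most $P+1$ nodes. A **$P$-block graph** has only small blocks, so the 1-block graphs are the forests. The blocks **between** two nodes are those containing an edge of a path that joins them.

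We put $x_+=\max(x,0)$. We set $\operatorname{sgn}x=1$ for $x>0$ and $\operatorname{sgn}x=-1$ otherwise. Entropy and relative entropy are measured in nats.

## 4 Methodology

We first define the networks. We then construct graphs on which their computation splits into a sum of local terms, and state the lemma that limits such sums.

### 4.1 Flower Networks

**Definition 4.1.** A *flower network with $P$ petals* acts on graphs with node set $\{1,\dots,n\}$ and a node signal $X$. It has a random seed $\omega$ and an encoding $\mathrm{enc}\in\{0,1\}^{sn}$. The encoding is an arbitrary function of $\omega$, the graph, and any node types, but not of $X$. Layer $\ell$ has a finite commutative monoid $(M_\ell,+)$ and computes, at each node $v$,

$$h_v^\ell=\sum_{\substack{\sigma\ni v\text{ a clique}\\|\sigma|\le P+1}}\psi_\ell\big(v,\sigma;\ \omega,X,\mathrm{enc},h^{<\ell}\big)\in M_\ell .$$

Here $h^{<\ell}$ lists the earlier aggregates of *all* nodes, and $\psi_\ell$ is an arbitrary function, which may also read the types. The output is an arbitrary function of the types, $\omega$, $X$, $\mathrm{enc}$ and the full *history* $h$. The *capacity* is $C=\sum_\ell\log_2|M_\ell|$, and we assume $C\ge1$.

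Node updates, residual connections, simplex states computed from their nodes, and virtual nodes are absorbed into $\psi_\ell$. Sums, means, maxima and softmax attention are covered. Attention over all pairs with an adjacency bias is also covered, since its numerator and denominator are each a graph-independent term plus a sum over edges.

Exact summation of $b$-bit fixed-point messages in $w$ channels over $L$ layers has capacity $O(Lw(b+P\log n))$. In particular, a finite-precision $P$-HiGCN is a flower network.

A network is *local and anonymous* if it has no seed or encoding, and the message from $\sigma$ to $v$ depends only on the features and past aggregates of $v$ and the multiset of those data over $\sigma$. Its graph-level output must be a polynomial in sums of nodewise quantities. Our lower bounds do not assume these restrictions.

### 4.2 Complexes Built from a Bond

Let $H$ be connected. A *bond* is a partition $V(H)=A\sqcup B$ with $H[A]$ and $H[B]$ nonempty and connected. Let $F$ be its set of crossing edges and $k=|F|$. The bond is *wide* if the endpoints of $F$ do not form a clique with at most $P+1$ nodes. A wide bond has $k\ge2$.

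**Lemma 4.2.** *If some block between nodes $a$ and $b$ is not small, then $H$ has a wide bond with $a\in A$ and $b\in B$.*

Fix a wide bond and a $d$-regular bipartite graph $\Gamma\subseteq[m]\times[m]$, with $N=md$ edges. Given $z=(z_e)_{e\in\Gamma}$ with $z_e\subseteq F$, define $G(z)$ as follows.

- Its nodes are the pairs $(u,i)\in V(H)\times[m]$. The node $(u,i)$ has *type* $u$.
- For each $i$, the sets $A\times\{i\}$ and $B\times\{i\}$ carry copies of $H[A]$ and $H[B]$.
- For $(i,j)\in\Gamma$ and $uu'\in z_{ij}$ with $u\in A$, join $(u,i)$ to $(u',j)$.

Thus $n=|V(H)|m$. We call $e$ *full* if $z_e=F$.

**Definition 4.3.** A set $\Lambda$ of vectors $z$ is *additive over* a finite commutative monoid $M$ if there are $M_0\subseteq M$ and elements $\psi_{e,T}\in M$ such that

$$\Lambda=\Big\{z:\sum_eq_e(z_e)\in M_0\Big\},\qquad q_e(x)=\sum_{\substack{\emptyset\ne T\subseteq x\\T\ne F}}\psi_{e,T}.$$

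**Lemma 4.4.** *Type-preserving homomorphisms $H\to G(z)$ correspond bijectively to full coordinates. Moreover, fix a flower network with $P$ petals, its seed, its signal, and the string supplied as its encoding. Then the set of $z$ producing a given history is additive over a monoid of size $2^{nC}$.*

Both lemmas are proved in Appendix A.

### 4.3 Planting a Full Coordinate

**Lemma 4.5 (Planting).** *Let $k\ge2$. Let $Z_1,\dots,Z_N$ be independent random subsets of $F$, each equal to every proper subset with probability at least $2^{-k-1}$. Let $\Lambda$ be additive over $M$, with $\lambda=\Pr[Z\in\Lambda]>0$. Write $\lambda_e(x)$ for the probability of $\Lambda$ after $Z_e$ is replaced by $x$. Then*

$$\frac1N\sum_e\Big(1-\frac{\lambda_e(F)}\lambda\Big)_+\le3\cdot8^k\sqrt{\frac{\ln|M|+\ln(1/\lambda)}N}.$$

The lemma applies even if the value $F$ has probability zero. The idea is that a large group of coordinates can absorb the contribution of a proper subset. The contribution of $F$ is an alternating combination of such contributions, and we let a separate group absorb each term.

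**Corollary 4.6.** *A flower network with $P$ petals and no encoding that decides whether $G(z)$ has a full coordinate, with error at most $1/3$ on every $z$, has $C\ge N/(162\cdot64^kn)$.*

The proofs are in Appendix B.

## 5 Results

### 5.1 Node Classification

Fix an integer $1\le t\le d/2$ and put $\theta=t/d$. Define a distribution $\mathcal D_t$ as follows.

- Independently, each $Z_e$ equals $F$ with probability $\theta$, and is otherwise a uniformly random proper subset of $F$. The graph is $G(Z)$.
- Draw independent uniform signs $\xi_1,\dots,\xi_m$. The signal $X$ equals $\xi_i$ on $A\times\{i\}$ and zero on $B\times[m]$.

First take $H=K_{P+2}$ and $B=\{b\}$. This bond is wide, with $k=P+1$. The graph has $(P+2)m$ nodes and maximum degree at most $(P+1)d$. Label the $m$ nodes of type $b$ by

$$y_v=\operatorname{sgn}\big((\tilde{\mathcal A}_{P+1}X)_v\big).$$

These are the predictions of a $(P+1)$-HiGCN with one channel and one hop.

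**Theorem 5.1.** *There is an absolute constant $c$ such that, for all $P\ge1$ and $1\le t\le d/2\le m/2$, every flower network with $P$ petals, capacity $C$ and $s$ encoding bits per node has expected accuracy on these labels at most*

$$\frac12+c\,2^P\Big(\frac{s+1}t+\frac{tC}d\Big)^{1/8}.$$

Fix $P$. If $(s+1)C=o(d)$, the choice $t=\lceil\sqrt{(s+1)d/C}\,\rceil$ gives accuracy $1/2+o(1)$. Taking $d=m$ yields the threshold $(s+1)C=o(n)$. The single choice $t=\lceil\sqrt d\,\rceil$ defeats all networks with $s,C=o(\sqrt d)$.

The encoding may include clique counts of every order, or eigenvectors of $\tilde{\mathcal A}_{P+1}$ itself. In contrast, one layer with $P+1$ petals, capacity $O(\log n)$ and no encoding has accuracy $1-O(t^{-1/4})$. See Appendix C for both proofs.

**Computational complexity.** Taking the bitwise OR of one-hot identifiers tells each node its neighborhood, using capacity $n$. The history then determines the graph, so every task can be solved. At maximum degree $\Delta$, lists of at most $\Delta$ identifiers, with an overflow symbol, achieve the same with capacity $O(\Delta\log n)$. Hence, for $s=0$ and fixed $P$, the threshold is optimal up to a constant when $d=m$, and up to a factor $O(\log n)$ in general.

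### 5.2 Typed Motif Convolution

Let $H$ be connected, with distinct roots $a,b$. On a graph whose nodes have types in $V(H)$, and for $X\in\{-1,0,1\}^n$, define

$$(W_HX)_v=\sum_{\phi:\ \phi(b)=v}X_{\phi(a)},$$

where $\phi$ ranges over type-preserving homomorphisms from $H$. A network *computes* $W_H$ if, on every input, its whole output is correct with probability at least $2/3$.

**Theorem 5.2.** *Fix $P,H,a,b$, and let $n$ range over multiples of $|V(H)|$. For flower networks with $P$ petals, exactly one of the following cases applies.*

1. *All blocks are small. Then $s=0$ and $C=O(\log n)$ suffice to compute $W_H$.*
2. *All blocks between $a$ and $b$ are small, but another block is not. Then $s,C=O(\log n)$ suffice, whereas $s=0$ requires $C=\Omega(n)$.*
3. *Some block between $a$ and $b$ is not small. Then computing $W_H$ requires $(s+1)C=\Omega(n)$. Moreover, if $(s+1)C=o(n)$, there is an input distribution on which the sign of $W_HX$ at nodes of type $b$ cannot be predicted with accuracy above $1/2+o(1)$.*

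Thus a short encoding can replace structure that hangs off the route of the signal. It cannot replace structure that the signal must cross. The proof is in Appendix D.

### 5.3 Graph-Level Counting

A *motif parameter* is a finite sum $f=\sum_H\alpha_H\hom(H,\cdot)$ over non-isomorphic graphs, with nonzero rational coefficients. All subgraph counts and induced subgraph counts have this form (Curticapean, Dell and Marx 2017).

Let $C_P(f,n)$ be the least capacity that suffices, for each order at most $n$, for a flower network with $P$ petals and no encoding to output $f(G)$ exactly with probability at least $2/3$ on every $G$.

**Theorem 5.3.** *For fixed $P$ and $f$, the following are equivalent.*

1. *Every $H$ occurring in $f$ is a $P$-block graph.*
2. *A local and anonymous network with $P$ petals, constant depth and capacity $O(\log n)$ computes $f$.*
3. *The parameter $f$ agrees on HWL$_P$-equivalent graphs.*
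4. *$C_P(f,n)=o(n)$.*

*If these conditions fail, then $C_P(f,n)=\Theta(n)$.*

The equivalence of the first three conditions follows the pattern of the homomorphism results cited in Section 2. The new content is the fourth condition and the gap. The proof is in Appendix D.

**Relation to existing models.** Let $H$ consist of two triangles sharing an edge. Then $\hom(H,G)=2\sum_{e\in E(G)}t_e^2$, where $t_e$ counts the triangles on $e$. A network on the Hasse diagram computes this with $O(\log n)$ bits per simplex. A flower network without an encoding needs capacity $\Theta(n)$ for every $P$, since $H$ is 2-connected and not complete. So adding petals does not recover what is lost by removing edge states.

For exact clique counts, classical bounds apply to a broader model. It includes attention among any $P+1$ nodes and liftings to cells of at most $P+1$ nodes determined by their induced subgraphs.

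**Proposition 5.4.** *Fix $P$. In Definition 4.1, let $\sigma$ range over all sets of at most $P+1$ nodes containing $v$, and let $\psi_\ell$ also read $G[\sigma]$. Without an encoding, counting copies of $K_{P+2}$ exactly with error at most $1/3$ still requires $C=\Omega(n)$.*

## 6 Conclusion

For finite-precision networks with states on nodes, each fixed order of interaction has a cost that identifiers and short positional encodings do not remove. Without encodings, this cost is linear in the number of nodes in the worst case, and HWL describes exactly the motif parameters that avoid it.

The results do not cover networks that aggregate into states on edges or larger simplices, or that receive precomputed edge features. The hard distributions are constructed, so they make no claim about particular benchmarks. We do not know whether the product $(s+1)C$ is the right trade-off for growing $s$, or what happens when $P$ exceeds a small multiple of $\log d$.

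# Appendix

## A Structural analysis of the construction

**Proof of Lemma 4.2.** Let $Q$ be a block between $a$ and $b$ that is not small. It is 2-connected. Each component of $H-E(Q)$ contains exactly one node of $Q$, so a bond of $Q$ extends to a bond of $H$ with the same crossing edges. The nodes $a,b$ lie in different components. We may therefore assume $H=Q$.

The nodes of a 2-connected graph can be ordered $v_1=a,\dots,v_r=b$ so that every node other than $a,b$ has an earlier and a later neighbor. This is the $st$-numbering theorem of Lempel, Even and Cederbaum (1967), applied after adding the edge $ab$ if necessary. Each proper prefix then defines a bond. Suppose none of these is wide.

Let $v_p$ be the last neighbor of $v_1$. For $i<p$, the edge $v_1v_p$ crosses the bond after $v_i$. So $v_1$ is adjacent to every other endpoint of that bond. It follows that $v_1$ is adjacent to $v_2,\dots,v_p$, and that no edge joins $\{v_1,\dots,v_{p-1}\}$ to a node after $v_p$. As $v_p$ is not a cut node, $p=r$. Every node is then an endpoint of the first bond. Hence $Q$ is small, a contradiction. ∎

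**Proof of Lemma 4.4.** Since $H[A]$ and $H[B]$ are connected, a type-preserving homomorphism uses one index $i$ on $A$ and one index $j$ on $B$. Such a map is a homomorphism exactly when $(i,j)\in\Gamma$ and $z_{ij}=F$.

Next, consider a set $\sigma$ of at most $P+1$ nodes that is a clique in some $G(z)$. Its types are distinct and form a clique of $H$. Its nodes on each side share an index. If it lies on one side, it is present for every $z$. Otherwise it determines one coordinate $e$ and a nonempty set $T\subseteq F$ of crossing edges, and it is present exactly when $T\subseteq z_e$. Since the bond is wide, $T\ne F$.

Fix a candidate history $h$, and evaluate all messages with $h$ substituted for the true history. The resulting vector of aggregates lies in $M=\prod_\ell M_\ell^n$. Grouping cliques by $(e,T)$ writes it as $\psi_0+\sum_eq_e(z_e)$. By induction on the layers, the true history is $h$ exactly when this vector equals $h$. Take $M_0=\{x:\psi_0+x=h\}$. ∎

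If $H$ has further components, we add one fixed copy of each to $G(z)$. This only changes $\psi_0$, so Lemma 4.4 and Corollary 4.6 continue to hold.

## B Proofs of the planting bound

We use the notation of Lemma 4.5 and put $\kappa=\ln|M|+\ln(1/\lambda)$. For a set $I$ of coordinates, let $S_I=\sum_{e\in I}q_e(Z_e)$. For a proper subset $x$ of $F$, define measures on $M$ by

$$\mu^I(y)=\Pr[S_I=y,\ Z\in\Lambda],\qquad \mu^I_{e,x}(y)=\Pr[S_I=y,\ Z\in\Lambda\mid Z_e=x].$$

Set $\Delta_e(I)=\lambda^{-1}\max_{x\subsetneq F}\|\mu^I_{e,x}-\mu^I\|_1$.

**Lemma B.1.** *For every $I$, we have $\frac1N\sum_e\Delta_e(I)\le2^{k+1}\sqrt{\kappa/(2N)}$.*

**Proof.** Let $R_e$ be the relative entropy of the law of $Z_e$ given $S_I$ and $\Lambda$ with respect to its prior law, averaged over $S_I$ given $\Lambda$. Bayes' rule gives

$$\lambda^{-1}\|\mu^I_{e,x}-\mu^I\|_1=\frac{\mathbb E\big[\,|\Pr[Z_e=x\mid S_I,\Lambda]-\Pr[Z_e=x]|\ \big|\ \Lambda\big]}{\Pr[Z_e=x]}.$$

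By Pinsker's inequality, this is at most $2^{k+1}\sqrt{R_e/2}$.

Conditioning $Z$ on $\{S_I=y\}\cap\Lambda$ produces relative entropy $\ln(1/\mu^I(y))$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Hence

$$\sum_eR_e\le\ln(1/\lambda)+\operatorname{Ent}(S_I\mid\Lambda)\le\kappa.$$

Cauchy–Schwarz completes the proof. ∎

**Proof of Lemma 4.5.** Divide the nonempty proper subsets $x$ of $F$ into classes $\mathcal E$ and $\mathcal O$, according to whether $|F\setminus x|$ is even or odd. Each nonempty proper $T$ has equally many supersets in $F$ of each parity. Therefore

$$q_e(F)+\sum_{x\in\mathcal E}q_e(x)=\sum_{x\in\mathcal O}q_e(x).\tag{1}$$

This identity uses no subtraction, so it holds in $M$. Also $q_e(\emptyset)=0$.

Partition the coordinates into groups $I_x$ indexed by $\mathcal E\cup\mathcal O$. Fix $e$, and write $I_x^-=I_x\setminus\{e\}$ and $I_x^+=I_x\cup\{e\}$. The sums $Y_x=S_{I_x^-}$ are independent of one another and of $Z_e$.

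*The coupling.* For each $x$, put $(u,v)=(x,\emptyset)$ if $x\in\mathcal E$, and $(u,v)=(\emptyset,x)$ if $x\in\mathcal O$. Let $\nu^u,\nu^v$ be the laws of $Y_x+q_e(u)$ and $Y_x+q_e(v)$. A maximal coupling of these laws gives a variable $Y_x'$, with the same law as $Y_x$, such that

$$Y_x'+q_e(v)=Y_x+q_e(u)$$

except on a failure event. Given $Y_x$, the failure probability is $f_x(Y_x+q_e(u))$, where $f_x(y)=(1-\nu^v(y)/\nu^u(y))_+$, and $f_x(y)=0$ if $\nu^u(y)=0$. Perform these couplings independently.

If none fails, then (1) yields

$$\sum_xY'_x+q_e(F)=\sum_{x\in\mathcal E}Y_x+\sum_{x\in\mathcal O}\big(Y'_x+q_e(x)\big)=\sum_xY_x.$$

The left side lies in $M_0$ with probability $\lambda_e(F)$, and the right side with probability $\lambda_e(\emptyset)$. A union bound gives

$$\lambda_e(F)\ge\lambda_e(\emptyset)-\sum_x\mathbb E\big[f_x(Y_x+q_e(u))\mathbf 1_\Lambda\ \big|\ Z_e=\emptyset\big].\tag{2}$$

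*The failure terms.* The factor $f_x(Y_x+q_e(u))$ is a $[0,1]$-valued function of $S_{I_x^-}$. Changing the conditioning from $Z_e=\emptyset$ to $Z_e=u$ therefore changes its term in (2) by at most $2\lambda\Delta_e(I_x^-)$.

Given $Z_e=u$, we have $Y_x+q_e(u)=S_{I_x^+}$. Let $g(y)$ be the probability that $y$ plus the sum over coordinates outside $I_x^+$ lies in $M_0$. By independence, $\mu^{I_x^+}_{e,u}=\nu^ug$ and $\mu^{I_x^+}_{e,v}=\nu^vg$. The modified term is thus

$$\sum_y\big(\nu^u(y)-\nu^v(y)\big)_+g(y)\le2\lambda\Delta_e(I_x^+).$$

Also $\lambda_e(\emptyset)\ge\lambda(1-\Delta_e(\emptyset))$. So, for every partition,

$$\Big(1-\frac{\lambda_e(F)}\lambda\Big)_+\le\Delta_e(\emptyset)+2\sum_x\big(\Delta_e(I_x^-)+\Delta_e(I_x^+)\big).\tag{3}$$

*Averaging.* Assign coordinates independently and uniformly to the $\chi=2^k-2\ge2$ groups. Conditioning on the group of $e$ shows that

$$\mathbb E\big[\Delta_e(I_x^-)+\Delta_e(I_x^+)\big]\le\chi\,\mathbb E\,\Delta_e(I_x).$$

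Average (3) over partitions and over $e$, and apply Lemma B.1. The result is at most

$$(1+2\chi^2)\,2^{k+1}\sqrt{\kappa/(2N)}\le3\cdot8^k\sqrt{\kappa/N}.\qquad∎$$

**Proof of Corollary 4.6.** In the null distribution, let all $Z_e$ be independent uniform proper subsets. In the planted distribution, replace one uniformly chosen coordinate by $F$.

Fix the seed, and let $\lambda_h$ be the null probability of history $h$. By Lemmas 4.4 and 4.5 and Jensen's inequality, the total variation distance between the two laws of the history is at most

$$\sum_h\lambda_h\cdot3\cdot8^k\sqrt{\frac{nC+\ln(1/\lambda_h)}N}\le3\cdot8^k\sqrt{\frac{2nC}N}.$$

For some seed, this distance must be at least $1/3$. ∎

## C Proofs for node classification

Fix any wide bond of a connected graph $H$, and draw the input from $\mathcal D_t$. Put $J_e=\mathbf 1[Z_e=F]$ and $U_j=\sum_{i:(i,j)\in\Gamma}J_{ij}\xi_i$. All implied constants in this appendix are absolute.

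**Lemma C.1.** *If $U$ has the law of $U_j$ and $\mathbb E|U-V|\le\gamma\sqrt t$, then $\Pr[UV\le0]\le2\sqrt\gamma+2/\sqrt t$.*

**Proof.** The variable $U$ is a sum of $d$ independent centered variables, each with second and third absolute moments $\theta$. The Berry–Esseen theorem gives $\Pr[|U|\le\eta\sqrt t]\le\eta+2/\sqrt t$. If $UV\le0$, then $|U|\le|U-V|$. Apply Markov's inequality and take $\eta=\sqrt\gamma$. ∎

**Proposition C.2.** *Let $V_1,\dots,V_m$ be functions of $(Z,\xi)$ with $\frac1m\sum_j\mathbb E(U_j-V_j)^2\le1$. Put $\beta=(s+1)/t+tC/d$. A flower network with $P$ petals predicts the labels $\operatorname{sgn}V_j$ with expected accuracy at most*

$$\frac12+O\Big(\big(64^k|V(H)|\beta\big)^{1/8}\Big).$$

**Proof.** We may assume $\beta\le1$, so $s\le t$. Fix the best seed. Run the network on one graph with $t$ independent sign vectors $\boldsymbol\xi=(\xi^1,\dots,\xi^t)$. All runs share the same encoding. Let $\Pi$ consist of the encoding and the $t$ histories. We will show that $J$ is close to a vector independent of $(\Pi,\boldsymbol\xi)$. In Steps 1–3, $\boldsymbol\xi$ is fixed.

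*Step 1: the encoding.* For a potential value $\pi$ of $\Pi$, let $\Lambda_\pi$ be the set of $z$ for which the runs produce the histories in $\pi$ when supplied with the encoding string in $\pi$. That string need not be the true encoding of $G(z)$. By Lemma 4.4 and taking products, $\Lambda_\pi$ is additive over a monoid of size $2^{tnC}$. Moreover,

$$\{\Pi=\pi\}\subseteq\Lambda_\pi,\qquad\sum_\pi\Pr[\Lambda_\pi]=2^{sn}.$$

Jensen's inequality therefore gives

$$\mathbb E_{\pi\sim\Pi}\,\mathrm{KL}\big(Z\mid\Pi=\pi\ \big\|\ Z\mid\Lambda_\pi\big)=\mathbb E_{\pi\sim\Pi}\ln\frac{\Pr[\Lambda_\pi]}{\Pr[\Pi=\pi]}\le sn.\tag{4}$$

Order the coordinates uniformly at random, independently of everything else. Let $Z_{<e}$ denote those preceding $e$. Define

$$p_e=\Pr[J_e=1\mid Z_{<e},\Pi=\pi],\qquad r_e=\Pr[J_e=1\mid Z_{<e},\Lambda_\pi],$$

both evaluated at the actual values of $\Pi$ and $Z_{<e}$. Let $\mathrm{kl}$ denote binary relative entropy. By the chain rule, data processing and (4), $\sum_e\mathbb E\,\mathrm{kl}(p_e\|r_e)\le sn$.

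Since $\mathrm{kl}(p\|r)\ge(\sqrt p-\sqrt r)^2$, we have

$$(\theta-p_e)_+\le(\theta-r_e)_++2\sqrt{\theta\,\mathrm{kl}(p_e\|r_e)}.\tag{5}$$

By Cauchy–Schwarz, the last terms have total expectation at most $2\sqrt{\theta Nsn}=2tm\sqrt{|V(H)|s/t}$.

*Step 2: the messages.* Consider the position in the order at which $f$ coordinates remain. Fix the preceding coordinates, their values, and $\pi$. The restriction of $\Lambda_\pi$ to the remaining coordinates is additive over the same monoid. Their prior law satisfies the hypothesis of Lemma 4.5, since $\theta\le1/2$.

Write $\lambda=\Pr[\Lambda_\pi\mid Z_{<e}]$. Then $r_e=\theta\lambda_e(F)/\lambda$, and the next coordinate $e$ is uniform among the $f$ remaining ones. Since $\lambda\ge\Pr[\Pi=\pi\mid Z_{<e}]$,

$$\mathbb E\ln(1/\lambda)\le\operatorname{Ent}(\Pi\mid Z_{<e})\le sn+tnC\le2tnC.$$

Lemma 4.5 and Jensen's inequality now give

$$\sum_e\mathbb E(\theta-r_e)_+\le3\cdot8^k\,\theta\sum_{f=1}^N\sqrt{\frac{3tnC}f}\le6\cdot8^k\,tm\sqrt{\frac{3|V(H)|tC}d}.$$

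As $\mathbb Ep_e=\theta$, we have $\mathbb E|p_e-\theta|=2\,\mathbb E(\theta-p_e)_+$. Together with (5), this proves

$$\sum_e\mathbb E|p_e-\theta|\le\varepsilon tm,\qquad\varepsilon=22\cdot8^k\sqrt{|V(H)|\beta}.\tag{6}$$

*Step 3: an independent copy.* We use the sequential coupling of Marton (1986). Given $\Pi$, go through the coordinates in order. Using fresh randomness, maximally couple $J_e$, whose conditional mean is $p_e$, to a Bernoulli variable $J_e'$ of conditional mean $\theta$.

Conditionally on $(\Pi,\boldsymbol\xi)$, the entries of $J'$ are independent Bernoulli$(\theta)$ variables. Hence $J'$ is independent of $(\Pi,\boldsymbol\xi)$. By (6), $J$ and $J'$ differ in at most $\varepsilon tm$ entries in expectation.

*Step 4: the labels change little.* Now let $\boldsymbol\xi$ be random. Let $U_j^\rho$ and $U_j'^\rho$ be the sums defined by $J$ and $J'$ in run $\rho$. Let $\delta_j$ count the indices $i$ with $J_{ij}\ne J'_{ij}$. Let $\Xi_j$ be the submatrix of $(\xi_i^\rho)_{\rho,i}$ with the columns $i$ for which $J_{ij}=1$, and define $\Xi_j'$ likewise. Then

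$$\sum_\rho|U_j^\rho-U_j'^\rho|\le\sqrt t\,\big(\|\Xi_j\|+\|\Xi_j'\|\big)\sqrt{\delta_j}.$$

A $t\times w$ matrix of independent signs has expected squared operator norm $O(t+w)$ (Vershynin 2018, Theorem 4.4.5). Each of $J$ and $J'$ is separately independent of $\boldsymbol\xi$. Therefore $\mathbb E\|\Xi_j\|^2$ and $\mathbb E\|\Xi_j'\|^2$ are $O(t)$.

For a uniformly random pair $(\rho,j)$, Cauchy–Schwarz gives $\mathbb E|U-U'|=O(\sqrt{\varepsilon t})$. By hypothesis, $\mathbb E|U-V|\le1$. Two applications of Lemma C.1 show that $\operatorname{sgn}V$ and $y'=\operatorname{sgn}U'$ differ with probability $O(\varepsilon^{1/4}+t^{-1/4})$.

*Step 5: the new labels are unpredictable.* Fix $(\rho,j)$. The prediction $\hat y$ is a function of $(\Pi,\boldsymbol\xi)$. Let $J''$ be a fresh independent copy of $J'$, and let $y''$ be its label under the same signs. By the independence in Step 3,

$$\mathbb E[\hat yy']\le\mathbb E\big|\mathbb E[y'\mid\boldsymbol\xi]\big|\le\sqrt{\mathbb E[y'y'']}.$$

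Let $U^\circ$ be the part of $U'$ with $J''_{ij}=0$. Then $\mathbb E(U'-U^\circ)^2=\theta t$. Given $J'$ and $J''$, the variable $U^\circ$ is symmetric and independent of $y''$. Thus $\mathbf 1[U^\circ>0]-\mathbf 1[U^\circ<0]$ has zero correlation with $y''$. By Lemma C.1,

$$\mathbb E[y'y'']\le2\Pr[U'U^\circ\le0]=O(\theta^{1/4}+t^{-1/2}).$$

The accuracy is therefore at most $\frac12+O(\varepsilon^{1/4}+\theta^{1/8}+t^{-1/4})$. Both $\theta$ and $1/t$ are at most $\beta$, which proves the claim. ∎

**Proof of Theorem 5.1.** The $(P+1)$-simplices of $G(Z)$ correspond to the full coordinates. Each node of $A\times\{i\}$ lies in $g_i=\sum_jJ_{ij}$ of them. Hence $(\tilde{\mathcal A}_{P+1}X)_{(b,j)}$ has the same sign as

$$V_j=\sum_{i:\ J_{ij}=1}\xi_i\sqrt{t/g_i}.$$

Since $g_i$ is binomial with mean $t$,

$$\frac1m\sum_j\mathbb E(U_j-V_j)^2\le\frac1m\sum_i\mathbb E\big(\sqrt{g_i}-\sqrt t\big)^2\le\frac{\operatorname{Var}(g_1)}t\le1.$$

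Apply Proposition C.2, using $k=P+1$ and $|V(H)|=k+1\le4^k$. ∎

A single layer with $P+1$ petals computes $U_j$ exactly with capacity $O(\log n)$, for fixed $P$. By Lemma C.1, its sign agrees with the label with probability $1-O(t^{-1/4})$, as claimed in Section 5.1.

## D Expressive power analysis details

**Lemma D.1.** *Let $H$ be a fixed connected $P$-block graph with a root. For all nodes $v$, the number of homomorphisms sending the root to $v$ is computed by a local and anonymous network with $P$ petals, constant depth and capacity $O(\log n)$. The same holds with type constraints, and with integer node weights of polynomial magnitude that are given at the nodes.*

**Proof.** Process the block tree from the leaves. Suppose a block $Q$ with $p+1$ nodes is attached at $u$. For each $u'\in Q-u$, suppose the weighted counts $g_{u'}(\cdot)$ of the part below $u'$ are known. The contribution of $Q$ at $v$ is

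$$\sum_{\sigma\in\mathcal K_p,\ \sigma\ni v}\ \ \sum_{\phi:\,Q-u\to\sigma-v\text{ bijective}}\ \ \prod_{u'}g_{u'}(\phi(u')).$$

This is one flower layer. Contributions of blocks attached at the same node are multiplied locally, together with the weight and the type indicator. All values have magnitude $n^{O(1)}$, so each layer needs $O(\log n)$ bits. ∎

**Proof of Theorem 5.2.** In case 1, apply Lemma D.1 with root $b$ and weight $X$ at $a$.

In case 2, delete the edges of all blocks between $a$ and $b$. Each node $u$ of those blocks lies in its own remaining component $H_u$. Let the encoding of a node $v$ of type $u$ be the number of type-preserving homomorphisms from $H_u$ that send $u$ to $v$. This takes $O(\log n)$ bits. Apply Lemma D.1 to the blocks between $a$ and $b$, with these additional weights.

For the lower bound in case 2, apply Lemma 4.2 to two nodes of a block that is not small, and take $d=m$. With $X\equiv1$, the sum of the outputs on $G(z)$ is the number of full coordinates. Corollary 4.6 gives $C=\Omega(n)$ when $s=0$.

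In case 3, Lemma 4.2 gives a wide bond separating $a$ and $b$. Under $\mathcal D_t$ we have $(W_HX)_{(b,j)}=U_j$. Apply Proposition C.2 with $V=U$, $d=m$ and $t=\lceil\sqrt{(s+1)d/C}\,\rceil$. This choice satisfies $t\le d/2$ when $(s+1)C/n$ is small enough. The accuracy is at most $\frac12+O\big(((s+1)C/n)^{1/16}\big)$, with a constant depending on $H$. A network computing $W_H$ has accuracy at least $2/3$, so both assertions follow. ∎

**Proof of Theorem 5.3.** Lemma D.1 gives $1\Rightarrow2$, by summing over roots and multiplying over components. Clearly $2\Rightarrow4$. Also $2\Rightarrow3$: by induction, the aggregates of a node after $\ell$ local and anonymous layers are determined by its HWL$_P$ color after $2\ell$ rounds.

Suppose condition 1 fails. Write $f=f_0+g$, where $f_0$ contains exactly the terms for $P$-block graphs. Choose $H$ occurring in $g$ with $|V(H)|+|E(H)|$ maximal. By Lemma 4.2, some component of $H$ has a wide bond. Form $G(z)$ from this bond, adding one copy of each other component.

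*Isolating $H$.* We use inclusion–exclusion over types, as is standard in counting complexity (see Curticapean, Dell and Marx 2017). For a subgraph $H'\subseteq H$, let $G_{H'}(z)$ consist of the nodes and edges whose types lie in $H'$. Möbius inversion over subgraphs expresses the number of homomorphisms $H_1\to G(z)$ whose types cover all nodes and edges of $H$ as a fixed linear combination of the numbers $\hom(H_1,G_{H'}(z))$.

If $H_1$ occurs in $g$ and admits such a homomorphism, maximality forces $H_1\cong H$, and the induced map on types is an automorphism. By Lemma 4.4, there are integers $\mu_{H'}$ depending only on $H$ such that

$$\sum_{H'\subseteq H}\mu_{H'}\,g\big(G_{H'}(z)\big)=\alpha_H\,|\mathrm{Aut}(H)|\cdot\#\{e:z_e=F\}.\tag{7}$$

*Failure of condition 4.* Take $d=m=\lfloor n/|V(H)|\rfloor$. A flower network on $G_{H'}(z)$ can be run on $G(z)$, by letting cliques whose types do not form a clique of $H'$ send zero.

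Run a network for $f$ on each of the constantly many graphs in (7). Use a constant number of repetitions and majority vote, so that all values are correct with probability at least $2/3$. Subtract $f_0$ using Lemma D.1. This decides whether a full coordinate exists with capacity $O(C_P(f,n)+\log n)$. Corollary 4.6 gives $C_P(f,n)=\Omega(n)$. The upper bound $C_P(f,n)\le n$ was shown in Section 5.1.

*Failure of condition 3.* We use a parity construction in the spirit of Cai, Fürer and Immerman (1992). Let $m=d=2^{k-1}$, and identify $[m]$ with the subsets of $F$ of even size. For $x\subseteq F$, put $z^x_{ij}=i\,\triangle\,j\,\triangle\,x$. Compare $x=F$ with $x=F\setminus\{e_0\}$ for some $e_0\in F$. The first choice has $m$ full coordinates, and the second has none.

For fixed $i$ or fixed $j$, the sets $z^x_{ij}$ run through one parity class. Exactly $2^{k-1-|T|}$ of them contain any given proper subset $T$ of $F$. Now take a clique of $H$ with at most $P+1$ nodes, and a type $u$ in it. The number of cliques with these types through a node of type $u$ is $2^{k-1-|T|}$ if the clique uses a nonempty set $T$ of crossing edges, and is $1$ otherwise. It depends neither on the node nor on $x$.

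By induction, the HWL$_P$ color of a simplex depends only on its set of types, in the same way for both choices of $x$. The numbers of simplices with each set of types also agree. The same holds after restriction to any $H'$. Hence the two graphs $G_{H'}(z^x)$ are HWL$_P$-equivalent for every $H'$.

By (7), $g$ differs on one of these pairs. Since $f_0$ agrees on it, $f$ differs. ∎

**Proof of Proposition 5.4.** Babai, Nisan and Szegedy (1992) proved that, for fixed $k$, computing $\bigoplus_{e=1}^N\bigwedge_{a=1}^kx_{a,e}$ with error at most $1/3$ requires $\Omega(N)$ bits of randomized communication, when player $a$ sees all variables except $(x_{a,e})_e$.

Use $G(z)$ with $H=K_{P+2}$, $B=\{b\}$ and $d=m=\lfloor n/(P+2)\rfloor$, padded with isolated nodes. Let $x_{a,e}$ indicate whether $ab\in z_e$. The parity of the number of copies of $K_{P+2}$ is the function above, with $k=P+1$ and $N=m^2$.

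A set of at most $P+1$ nodes either avoids type $b$, or misses some type $a\in A$. In both cases, a player fixed in advance knows its induced subgraph. Assign the set to that player. In each layer, every player announces the partial aggregates of the assigned sets at all nodes. This simulates the network with $O(knC)$ bits. Hence $C=\Omega(n)$. ∎
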